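\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathcal S}
\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[Extending the Shapley Map]{Extending the Shapley Map of Phylogenetic Trees to Pairwise Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shapley value of a phylogenetic tree is a function of the pairwise distances between its $n$ leaves. Haake, Kashiwada and Su asked whether this function has a natural extension to all distance matrices. We study how nearly an extension can be additive on sums of $r$ trees with nonnegative edge weights. For $r=2$, split decomposition gives exact additivity. For $r\ge3$ and $1\le K\le n/300$, we construct $r$ trees on whose sum {\em every} extension overestimates, by a factor of at least $K$, the Shapley values of a fraction $\Omega(\min\{1,(r/K)\log(2n/K)\})$ of the species. Thus three trees can distort almost all species by any factor that is $o(\log n)$. Conversely, if two sums of $r$ trees have the same distances, then the fraction of species whose values differ by a factor $K$ is at most of this order when the trees are balanced, and is at most $O(\log n\log\log n)$ times larger in general. We also find exactly how many trees can be summed before the worths of coalitions of a given maximum size cease to determine the Shapley value.
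\end{abstract}

\maketitle

\section{Introduction}

The {\em Shapley value} of a phylogenetic tree divides the total length of the tree among its $n$ species, according to the diversity \cite{Fait92} that each adds on average to a group. It was introduced by Haake, Kashiwada and Su \cite{HKS08}, who expressed it in terms of the edge weights and the {\em split counts} of the tree. A weighted tree is determined by the distances between its leaves, so the Shapley value is a function, the {\em Shapley map}, on a subset of the space $\R^{\binom n2}$ of pairwise distances. One of the questions that close \cite{HKS08} is whether this map has a natural extension to the whole space.

The additivity axiom suggests a test of naturality. In \cite{HKS08} that axiom is motivated by cutting a sequence alignment into two segments, each with its own tree. The distances of the segments add, and so do their games and their Shapley values. If the trees have the same topology, the sum is again a tree. Different genes, however, often have different trees, and then the summed distances usually lie where an extension is needed. We ask how close an extension can come to returning the sum of the Shapley values.

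For two trees it can be exact. Our main construction shows that for three trees every extension can be too large for almost all species at once, by any factor that is $o(\log n)$. More generally, for $r\ge 3$ trees and $1\le K\le n/300$, an error by a factor $K$ is forced on a fraction of the species of order
$$\min\Big\{1,\ \frac rK\log\frac{2n}{K}\Big\}.$$
We then show that this is nearly all the ambiguity that distances leave. For two sums of $r$ {\em balanced} trees (Definition \ref{D:bal}) with the same distances, the fraction of species whose values differ by a factor $K$ is at most of this order. For arbitrary trees our upper bound is larger by a factor $O(\log n\log\log n)$, a gap that we have not closed. Throughout, edge weights are allowed to be zero.

Two other themes from the conclusion of \cite{HKS08} were taken up by Wicke and Fischer \cite{WiFi19}, who showed that Shapley values do not determine the topology and may select a poor set of species to conserve. Volkmann et al.\ \cite{VMMSM14} compute Shapley values from a network of splits fitted to the distances, and Moulton, Spillner and Wicke \cite{MSW24} develop the theory of such indices on general split systems. Those indices are functions of the split weights, whereas we compare different split weights that fit the same distances exactly. The effect of conflicting gene trees on the closely related fair proportion index is studied empirically in \cite{WHK24}; see \cite{WiMo26} for a recent survey. The closest mathematical work is that of Bandelt and Dress \cite{BaDr92}. Their split decomposition settles the case of two trees, and the failure of uniqueness for three splits on four points is classical. We know of no earlier estimate of the resulting ambiguity in Shapley values in terms of the number of trees.

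Section \ref{S:prelim} fixes notation, and Section \ref{S:ex} looks at sums of two and three trees. Section \ref{S:lower} contains the construction. In Section \ref{S:split} we bound the ambiguity by a sum of split counts, which shows that the construction is optimal for balanced trees, and in Section \ref{S:gen} we treat arbitrary trees. Section \ref{S:larger} considers what changes when the worths of larger coalitions are known.

\section{Sums of Trees and the Shapley Map}\label{S:prelim}

\subsection{Splits and trees}

Let $N=\{1,\dots,n\}$ be the set of species, with $n\ge4$. A {\em split} is a partition of $N$ into two nonempty {\em sides}, and $\Sp$ is the set of all splits. For a split $\sigma$, let $C_\sigma$ be its smaller side (with a fixed choice in case of a tie), and put $|\sigma|=|C_\sigma|$. As in \cite{HKS08}, the split counts $c(i,\sigma)$ and $f(i,\sigma)$ are the sizes of the side containing $i$ and of the side far from $i$.

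A {\em weighting} is a function $\alpha:\Sp\to[0,\infty)$. Two splits are {\em compatible} if a side of one is disjoint from a side of the other. Each edge of an unrooted tree with leaf set $N$ defines a split. The weightings that arise from trees with nonnegative edge weights are exactly those whose splits of positive weight are pairwise compatible \cite{SeSt03}, and we call these weightings {\em trees}. A {\em sum of $r$ trees} is a weighting $T_1+\dots+T_r$, where the trees may have different topologies and some may be zero.

\begin{defn}\label{D:bal}
A tree is {\em balanced} if, for every $\tau>0$, at most $4n/\tau$ of its splits of positive weight have $|\sigma|\ge\tau$.
\end{defn}

For instance, an easy induction shows that a binary tree is balanced if it can be rooted so that each child has at most $3/4$ of the leaves of its parent. A long caterpillar with positive weights is not balanced.

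\subsection{The Shapley value}

A weighting $\alpha$ defines a game in which the worth $v_\alpha(S)$ of a coalition $S$ is the total weight of the splits both of whose sides meet $S$. For a tree this is the weight of the subtree spanned by $S$, and for a sum of trees it is the sum of the tree games. The {\em distances} of $\alpha$ are $d_\alpha(i,j)=v_\alpha(\{i,j\})$. By \cite[Theorem 4]{HKS08} and linearity, the Shapley value of $v_\alpha$ is
\begin{equation}\label{E:sv}
\varphi_i(\alpha)=\sum_{\sigma\in\Sp}\alpha_\sigma\,\frac{f(i,\sigma)}{n\,c(i,\sigma)}.
\end{equation}
This is positive for every $i$ unless $\alpha=0$.

\subsection{Extensions}

An {\em extension} of the Shapley map is any function $\Phi:\R^{\binom n2}\to\R^n$ such that $\Phi(d_T)=\varphi(T)$ for every tree $T$. No regularity is assumed. It is {\em additive on $r$ trees} if
$$\Phi(d_{T_1}+\dots+d_{T_r})=\Phi(d_{T_1})+\dots+\Phi(d_{T_r})$$
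for all trees $T_1,\dots,T_r$. Equivalently, $\Phi(d_\beta)=\varphi(\beta)$ for every sum $\beta$ of $r$ trees. The following quantity measures the obstruction.

\begin{defn}
Let $\mu(n,r,K)$ be the largest fraction of species $i$ with $\varphi_i(\alpha)\ge K\varphi_i(\beta)$, taken over all pairs $\alpha,\beta$ of nonzero sums of $r$ trees with $d_\alpha=d_\beta$. Define $\mu_{\rm bal}(n,r,K)$ in the same way using sums of $r$ balanced trees.
\end{defn}

For $1\le K\le n$ we write
$$\ell=\log_2(2n/K),$$
so that $\ell\ge1$. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

\section{Examples and Motivation: Sums of Two and Three Trees}\label{S:ex}

\subsection{Two trees}

For $d\in\R^{\binom n2}$, with $d(i,i)=0$, the {\em isolation index} $\iota(d)_\sigma$ of a split $\sigma$ with sides $A,B$ is half the minimum, over $a,a'\in A$ and $b,b'\in B$, of
\begin{multline*}
\max\{d(a,b)+d(a',b'),\ d(a,b')+d(a',b),\ d(a,a')+d(b,b')\}\\
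-d(a,a')-d(b,b').
\end{multline*}
A set of splits is {\em weakly compatible} if no three of them divide some four species into two pairs in all three possible ways. Bandelt and Dress \cite[Theorem 3]{BaDr92} proved that $\iota(d_\alpha)=\alpha$ whenever the splits of positive weight in $\alpha$ are weakly compatible. The following is a direct consequence.

\begin{prop}\label{P:two}
A sum of two trees is determined by its distances. The map $\Phi(d)=\varphi(\iota(d))$ is a continuous, piecewise linear extension that is additive on two trees.
\end{prop}

\begin{proof}
Among any three splits of positive weight in $\alpha=T_1+T_2$, two come from the same tree. These two are compatible, so they cannot pair off four species in different ways. Hence $\iota(d_\alpha)=\alpha$. The map $\iota$ is continuous and piecewise linear, and $\varphi$ is linear.
\end{proof}

\subsection{Three trees}

Four points can be split into two pairs in three ways, and into one point and a triple in four ways. In either family, any two points are separated by exactly two splits. This familiar identity has a large effect on Shapley values.

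\begin{ex}\label{X:three}
Let $n=3g+1$, and divide $N$ into the group $\{1\}$ and three groups of size $g$. Let $\alpha$ be the tree with weight $1$ on each of the four splits that cut off one group. Let $\beta$ have weight $1$ on each of the three splits with two groups on either side. Then $\beta$ is a sum of three trees and $d_\alpha=d_\beta$, but
$$\varphi_1(\alpha)=\frac{n-1}{n}+\frac{3g}{n(2g+1)},\qquad \varphi_1(\beta)=\frac{6g}{n(g+1)}.$$
The ratio exceeds $(n-1)/6$. For $n=100$ the values are about $1.005$ and $0.058$.
\end{ex}

\subsection{Notes on the example}

Two features of Example \ref{X:three} guide what follows.
\begin{enumerate}
\item Since $\alpha$ is a single tree, every extension has $\Phi(d_\beta)=\varphi(\alpha)$. The error cannot be reduced by a better choice of $\Phi$.
\item Only one species is badly distorted. One might therefore hope that, for a bounded number of trees, distances give most Shapley values to within a bounded factor. We show next that they do not.
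\end{enumerate}

\section{The Failure of Additivity}\label{S:lower}

\begin{thm}\label{T:lower}
There is an absolute constant $\kappa>0$ with the following property. If $r\ge3$ and $1\le K\le n/300$, then there are a balanced tree $\alpha$ and a nonzero sum $\beta$ of $r$ balanced trees such that $d_\alpha=d_\beta$, and $\varphi_i(\alpha)> K\varphi_i(\beta)$ for at least a fraction
\begin{equation}\label{E:frac}
1-\exp\big(-\kappa\min\{r,K\}\,\ell/K\big)
\end{equation}
of the species. Every extension $\Phi$ satisfies $\Phi_i(d_\beta)>K\varphi_i(\beta)$ for these species.
\end{thm}

The fraction (\ref{E:frac}) is $\Omega(\min\{1,r\ell/K\})$. For $r=3$ it tends to $1$ whenever $K=o(\log n)$.

We first need a version of Example \ref{X:three} in which the number of small groups is proportional to $r$, while there are still only three large groups. For a point $x$ of a finite set, let $\delta_x$ denote the distances of the split that cuts off $x$, taken with weight $1$. Define $\delta_\sigma$ likewise for any split $\sigma$.

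\begin{lem}\label{L:gadget}
For each integer $r\ge3$ there are integers $q\le r$ and $M$ with $r/27\le M\le r$, a number $\theta\in\{2/3,1\}$, and splits $\sigma_1,\dots,\sigma_q$ of a set $\{A,B,W,x_1,\dots,x_M\}$, none having $A,B,W$ all on one side, such that
\begin{equation}\label{E:gadget}
\frac3q\sum_{t=1}^q\delta_{\sigma_t}=\delta_A+\delta_B+\delta_W+\theta\sum_{k=1}^M\delta_{x_k}.
\end{equation}
\end{lem}

\begin{proof}
For $r<27$ use the four-point identity, with $q=3$ and $M=\theta=1$. For $r\ge27$ we use the standard construction of pairwise independent random variables from linear forms. Let $a$ be the largest integer with $3^{a+1}\le r$, and put $q=3^{a+1}$ and $M=(3^a-1)/2$. Then $r\ge M\ge 3^{a-1}>r/27$. Choose nonzero vectors $z_1,\dots,z_M\in\mathbb F_3^a$, no two proportional, and identify $\{A,B,W\}$ with $\mathbb F_3$. For each $(g,e)\in\mathbb F_3^a\times\mathbb F_3$, take the split that has
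$$\{e\}\cup\{x_k: g\cdot z_k\ne e\}$$
as one side.

For a uniformly random $(g,e)$, the values $g\cdot z_k$ are uniform, pairwise independent, and independent of $e$. So the split separates two of $A,B,W$ with probability $2/3$, and two of the $x_k$ with probability $4/9$. It separates one of $A,B,W$ from an $x_k$ with probability $\frac13\cdot\frac13+\frac23\cdot\frac23=\frac59$. Multiplying by $3$ gives $2$, $4/3$ and $5/3$, which is (\ref{E:gadget}) with $\theta=2/3$.
\end{proof}

We now apply this identity recursively inside $A$ and $B$. The copies fit together in the same $q$ trees, and each level of the recursion distorts a new set of species.

\begin{proof}[Proof of Theorem \ref{T:lower}]
Apply Lemma \ref{L:gadget} with $\max\{3,\min\{r,\lfloor K\rfloor\}\}$ in place of $r$. Then $q\le r$ and $\min\{r,K\}/54\le M\le3K$. Put
$$L=100K,\qquad H=1+\Big\lfloor\log_{8/3}\frac{n}{3L}\Big\rfloor .$$
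We have $H\ge1$ and $\ell=\log_2600+\log_2(n/(3L))\le12H$.

{\em The blocks.} Divide $N$ as evenly as possible into two {\em blocks} of depth $0$. Their sizes lie between $n/3$ and $2n/3$. Divide each block $U$ of depth $j<H$ into $M$ {\em special groups} of size $\lfloor|U|/L\rfloor$ and two blocks $A,B$ of depth $j+1$ whose sizes differ by at most one. If $|U|\ge L$, then the special groups are nonempty and together occupy at most $|U|/8$ species, so
$$\tfrac38|U|\le|A|,|B|\le\tfrac12|U|.$$
By induction, a block of depth $j$ has size between $(n/3)(3/8)^j$ and $(2n/3)2^{-j}$. In particular $|U|\ge L$ does hold whenever $j<H$.

{\em The trees.} Let $U$ have depth $j<H$, and put $w_U=(3/2)^j|U|$. The sets $A$, $B$, $W=N\setminus U$ and the special groups of $U$ partition $N$, so each $\sigma_t$ defines a split $\sigma_t(U)$ of $N$. Add weight $3w_U/q$ to this split in a weighting $T_t$. In a weighting $\alpha$, add weight $w_U$ to each of the splits cutting off $A$, $B$ and $U$, and weight $\theta w_U$ to each split cutting off a special group of $U$. Do this for all such $U$, starting from zero, and let $\beta=T_1+\dots+T_q$. Summing (\ref{E:gadget}) with the weights $w_U$ gives $d_\alpha=d_\beta$.

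Any two sets among the blocks and special groups are nested or disjoint, so $\alpha$ is a tree. Let $C_t(U)$ be the side of $\sigma_t(U)$ that lies in $U$. A block properly contained in $U$ lies in $A$ or in $B$, and hence is contained in $C_t(U)$ or disjoint from it. So for fixed $t$ any two of the sets $C_t(U)$ are nested or disjoint, and $T_t$ is a tree.

There are $2^{j+1}$ blocks of depth $j$, each of size at most $(2n/3)2^{-j}$, so at most $3n/\tau$ blocks have size at least $\tau$. The special groups are disjoint, so at most $n/\tau$ of them have size at least $\tau$. It follows that $\alpha$ and all the $T_t$ are balanced.

{\em The Shapley values.} Let $i$ lie in a special group $I$ of a block $U_0$ of depth $j$. Since $|I|\le|U_0|/L\le n/100$, the split cutting off $I$ gives
$$\varphi_i(\alpha)\ge\frac23\,w_{U_0}\frac{n-|I|}{n|I|}\ge66K\,(3/2)^j.$$
To estimate $\varphi_i(\beta)$, consider a block $U$ of depth $k<H$. Its splits $\sigma_t(U)$ carry total weight $3w_U$. Each set $C_t(U)$ contains one of the two blocks into which $U$ is divided, and its complement has at least $n/3\ge|U|/2$ elements. So both split counts are at least $3|U|/8$, and by (\ref{E:sv}) the block contributes at most $8(3/2)^k$.

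If $i\notin U$, then $f\le|U|$ and $c\ge n/3$ for these splits, so the contribution is at most $9(3/2)^k|U|^2/n^2$. The sum of $|U|^2$ over the blocks of depth $k$ is at most $(2n^2/3)2^{-k}$. As $i$ lies in one block of each depth $0,\dots,j$ and in no others,
$$\varphi_i(\beta)\le8\sum_{k=0}^j(3/2)^k+6\sum_{k\ge0}(3/4)^k\le48\,(3/2)^j.$$
Thus $\varphi_i(\alpha)>K\varphi_i(\beta)$ for every species in a special group.

{\em The count.} Each block of depth less than $H$ gives at least a fraction $M/(2L)$ of its species to its special groups. The fraction of species in no special group is therefore at most $\exp(-MH/(2L))$. The bounds on $M$ and $H$ now give (\ref{E:frac}). Finally, $\Phi(d_\beta)=\Phi(d_\alpha)=\varphi(\alpha)$ for every extension $\Phi$.
\end{proof}

The construction puts some species at distance zero. This can be avoided by adding the same small weight to every leaf edge of both $\alpha$ and $T_1$, which preserves all the conclusions.

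\section{The Split Count Inequality}\label{S:split}

Our upper bounds rest on a Euclidean form of (\ref{E:sv}). For a weighting $\alpha$, let $p_\alpha(i)\in\R^{\Sp}$ have $\sigma$-coordinate $\sqrt{\alpha_\sigma}$ if $i\in C_\sigma$, and $0$ otherwise. Then
$$\|p_\alpha(i)-p_\alpha(j)\|^2=d_\alpha(i,j).$$
Let $\bar p_\alpha(i)=p_\alpha(i)-\frac1n\sum_jp_\alpha(j)$. Its $\sigma$-coordinate is $\pm\sqrt{\alpha_\sigma}\,f(i,\sigma)/n$, and therefore
\begin{equation}\label{E:euclid}
\varphi_i(\alpha)=\sum_{\sigma}\frac{\bar p_\alpha(i)_\sigma^2}{\omega_\sigma},
\qquad\text{where}\quad \omega_\sigma=\frac{|\sigma|(n-|\sigma|)}{n}.
\end{equation}
Note that $\omega_\sigma$ does not depend on $i$, and that $|\sigma|/2\le\omega_\sigma\le|\sigma|$.

Euclidean point configurations with the same distances are congruent. So if $d_\alpha=d_\beta$, there is an orthogonal matrix $Q$, indexed by $\Sp$, with
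\begin{equation}\label{E:Q}
\bar p_\alpha(i)=Q\,\bar p_\beta(i)\qquad\text{for all } i\in N.
\end{equation}
This at once gives the worst case when the number of trees is unlimited. The bound is a simple relative of approximate inclusion-exclusion \cite{LiNi90}.

\begin{prop}
The maximum of $\varphi_i(\alpha)/\varphi_i(\beta)$ over all nonzero weightings with $d_\alpha=d_\beta$ is $\lfloor n^2/4\rfloor/(n-1)$.
\end{prop}

\begin{proof}
The vectors $\bar p_\alpha(i)$ and $\bar p_\beta(i)$ have equal length, and $n-1\le n\omega_\sigma\le\lfloor n^2/4\rfloor$. So the upper bound follows from (\ref{E:euclid}). For equality, let $\alpha$ be uniform on the splits with $|\sigma|=1$ and let $\beta$ be uniform on those with $|\sigma|=\lfloor n/2\rfloor$. By symmetry each makes all distances equal, so they can be scaled to have $d_\alpha=d_\beta$.
\end{proof}

For a single species, then, the three trees of Example \ref{X:three} are already within a constant factor of the worst case. What the number of trees controls is how many species are affected. We begin with the splits in which a species has many companions.

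\begin{lem}\label{L:tail}
If $d_\alpha=d_\beta$ and $s>0$, then the splits with $c(i,\sigma)\ge s$ contribute at most $(n/s)\,\varphi_i(\beta)$ to $\varphi_i(\alpha)$.
\end{lem}

\begin{proof}
Their contribution is at most $(ns)^{-1}\sum_\sigma\alpha_\sigma f(i,\sigma)$, and
\[\sum_\sigma\alpha_\sigma f(i,\sigma)=\sum_jd_\alpha(i,j)=\sum_\sigma\beta_\sigma f(i,\sigma)\le n^2\varphi_i(\beta).\qedhere\]
\end{proof}

The next inequality holds for all weightings. Its right side depends on which splits occur in $\beta$, but not on their weights. We write $x_+=\max\{x,0\}$.

\begin{thm}\label{T:split}
Let $\alpha,\beta$ be nonzero weightings with $d_\alpha=d_\beta$, let $\tau\ge0$, and let $\mathcal L$ be the set of splits $\rho$ with $\beta_\rho>0$ and $|\rho|\ge\tau$. Then
$$\sum_{i\in N}\Big(\frac{\varphi_i(\alpha)}{\varphi_i(\beta)}-2-4\tau\Big)_+\le4\sum_{\rho\in\mathcal L}|\rho|.$$
\end{thm}

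We illustrate the statement before proving it.

\begin{ex}
Let $\beta$ be a sum of $r$ trees, each of which can be rooted so that every leaf is within $D$ edges of the root. An edge with split $\rho$ has at least $|\rho|$ leaves below it, so $\sum|\rho|\le nD$ in each tree. Taking $\tau=0$, we find that the average of $\varphi_i(\alpha)/\varphi_i(\beta)$ over all species is at most $2+4rD$.
\end{ex}

\begin{proof}[Proof of Theorem \ref{T:split}]
Write $\bar p_\beta(i)=y_i+z_i$, where $z_i$ keeps the coordinates in $\mathcal L$ and $y_i$ keeps the others. The nonzero coordinates of $y_i$ have $\omega_\rho\le\tau$, so (\ref{E:euclid}) gives
$$\|Qy_i\|^2=\|y_i\|^2\le\tau\varphi_i(\beta).$$
Put $g_\sigma=\sum_{\rho\in\mathcal L}Q_{\sigma\rho}^2\,\omega_\rho$. By the Cauchy--Schwarz inequality and (\ref{E:euclid}),
$$(Qz_i)_\sigma^2\le g_\sigma\sum_{\rho\in\mathcal L}\frac{(z_i)_\rho^2}{\omega_\rho}\le g_\sigma\,\varphi_i(\beta).$$
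If $i\notin C_\sigma$ then $c(i,\sigma)\ge n/2$, so by Lemma \ref{L:tail} such splits contribute at most $2\varphi_i(\beta)$ to $\varphi_i(\alpha)$. For the other splits we use (\ref{E:euclid}), (\ref{E:Q}) and $\omega_\sigma\ge|\sigma|/2$:
\begin{align*}
\varphi_i(\alpha)&\le2\varphi_i(\beta)+\sum_{\sigma:\,i\in C_\sigma}\frac{4}{|\sigma|}\Big((Qy_i)_\sigma^2+(Qz_i)_\sigma^2\Big)\\
&\le\Big(2+4\tau+4\sum_{\sigma:\,i\in C_\sigma}\frac{g_\sigma}{|\sigma|}\Big)\varphi_i(\beta).
\end{align*}
Each $\sigma$ occurs in the last sum for exactly $|\sigma|$ species. So the left side in the theorem is at most $4\sum_\sigma g_\sigma$. The columns of $Q$ are unit vectors, and hence $\sum_\sigma g_\sigma=\sum_{\rho\in\mathcal L}\omega_\rho\le\sum_{\rho\in\mathcal L}|\rho|$.
\end{proof}

In effect the proof encloses the normalized points in an ellipsoid and takes its trace, a device familiar from discrepancy theory \cite{MNT20}. Here the Shapley value itself supplies the ellipsoid. For balanced trees the resulting bound matches Theorem \ref{T:lower}.

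\begin{thm}\label{T:bal}
Let $\beta$ be a nonzero sum of $r$ balanced trees, let $\alpha$ be any weighting with $d_\alpha=d_\beta$, and let $1\le K\le n$. Then $\varphi_i(\alpha)\ge K\varphi_i(\beta)$ for at most a fraction
$$\frac{32r}{K}\Big(1+\ln\frac{8n}{K}\Big)$$
of the species. Consequently, for $r\ge3$ and $1\le K\le n/300$,
$$\mu_{\rm bal}(n,r,K)=\Theta\Big(\min\Big\{1,\ \frac rK\log\frac{2n}K\Big\}\Big).$$
\end{thm}

\begin{proof}
The first claim is trivial for $K<8$. Otherwise put $\tau=K/16$. In one balanced tree, the sum of $|\rho|$ over the splits of positive weight with $|\rho|\ge\tau$ is at most
$$\tau\cdot\frac{4n}\tau+\int_\tau^{n/2}\frac{4n}{t}\,dt=4n\Big(1+\ln\frac{8n}K\Big).$$
Each species with $\varphi_i(\alpha)\ge K\varphi_i(\beta)$ contributes at least $K-2-K/4\ge K/2$ to the left side in Theorem \ref{T:split}. This proves the first claim, and Theorem \ref{T:lower} supplies the matching lower bound.
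\end{proof}

\section{Sums of Arbitrary Trees}\label{S:gen}

For a caterpillar the sum of $|\rho|$ has order $n^2$, and Theorem \ref{T:split} says little. Nevertheless, nearly the same conclusion holds for all tree shapes.

\begin{thm}\label{T:gen}
Let $\beta$ be a nonzero sum of $r$ trees, let $\alpha$ be any weighting with $d_\alpha=d_\beta$, and let $1\le K\le n$. Then the fraction of species with $\varphi_i(\alpha)\ge K\varphi_i(\beta)$ is
$$O\Big(\frac rK\,\ell^2\log(2\ell)\Big).$$
In particular, this bounds $\mu(n,r,K)$.
\end{thm}

The proof has two main steps. First, the points of a tree lie close to a subspace of low dimension, with errors controlled by their Shapley values. Second, this is impossible if many species carry much weight on small splits. For $\tau>0$ put
$$m(\tau)=\frac n\tau\Big(4+\ln\Big(1+\frac n\tau\Big)\Big).$$

\begin{lem}\label{L:width}
For every tree $T$ and every $\tau>0$, there is a linear subspace $V\subseteq\R^\Sp$ of dimension at most $m(\tau)$ such that $\operatorname{dist}(p_T(i),V)^2\le8\tau\varphi_i(T)$ for all $i$.
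\end{lem}

\begin{proof}
We may assume $T\ne0$. Call the smaller sides of the splits of positive weight {\em clusters}, and let $w_C$ be the weight of the split with cluster $C$. Two clusters are nested or disjoint, since their splits are compatible and their sizes are at most $n/2$. Put $\pi_0=n^{-2}\sum_Cw_C|C|>0$. From (\ref{E:sv}), for every $i$,
\begin{equation}\label{E:fp}
\pi_0\le\varphi_i(T)\qquad\text{and}\qquad\sum_{C\ni i}\frac{w_C}{|C|}\le2\varphi_i(T).
\end{equation}
Call a cluster {\em large} if its size is at least $\tau$. For a large cluster $C$ define
$$\pi(C)=\pi_0+\sum_{D\supseteq C}\frac{w_D}{|D|},$$
where $D$ runs over clusters. By (\ref{E:fp}), $\pi(C)\le3\varphi_i(T)$ for all $i\in C$.

For each $s\in\{\tau,2\tau,4\tau,\dots\}$, consider the clusters with $s\le|C|<2s$. None of them contains two disjoint ones, so they form chains whose largest members are disjoint. There are at most $n/s$ such chains for each $s$, and at most $2n/\tau$ in all. In each chain $C_0\supset C_1\supset\dots\supset C_k$, {\em mark} $C_0$, and mark each $C_t$ with $t\ge1$ and
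$$\Big\lfloor\frac s\tau\ln\pi(C_t)\Big\rfloor>\Big\lfloor\frac s\tau\ln\pi(C_{t-1})\Big\rfloor.$$
Since $|C_k|\ge s$, the number of marks in this chain is at most
$$2+\frac1\tau\sum_{i\in C_k}\ln\frac{\pi(C_k)}{\pi(C_0)}.$$

Fix $i$ and put $h_i=\sum_{C\ni i}w_C$. The chains whose smallest member contains $i$ are disjoint stretches of the nested sequence of large clusters containing $i$. Along that sequence $\pi$ is monotone and lies between $\pi_0$ and $\pi_0+h_i/\tau$. So the logarithms belonging to $i$ add up to at most $\ln(1+h_i/(\tau\pi_0))$. The average of the $h_i$ is $n\pi_0$. By concavity of the logarithm, the total number of marks is at most
$$\frac{4n}\tau+\frac n\tau\ln\Big(1+\frac n\tau\Big)=m(\tau).$$

For each marked cluster $G$, let $p(G)$ have coordinate $\sqrt{w_D}$ at the split of each cluster $D\supseteq G$, and $0$ elsewhere. Let $V$ be the span of these vectors. By (\ref{E:fp}), the clusters that contain $i$ and are not large have total weight at most $2\tau\varphi_i(T)$. If no large cluster contains $i$, then $0\in V$ is close enough to $p_T(i)$.

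Otherwise let $C$ be the smallest large cluster containing $i$, and let $G\supseteq C$ be the smallest marked cluster containing it. Both lie in one chain, say with parameter $s$, and the marking rule gives $\ln\pi(C)-\ln\pi(G)<\tau/s$. Hence $\pi(C)-\pi(G)\le(\tau/s)\pi(C)$, and
$$\sum_{C\subseteq D\subsetneq G}w_D\le2s\big(\pi(C)-\pi(G)\big)\le2\tau\pi(C)\le6\tau\varphi_i(T).$$
Adding the clusters that are not large gives $\|p_T(i)-p(G)\|^2\le8\tau\varphi_i(T)$.
\end{proof}

The second step is a rank argument, in the spirit of those used to bound equilateral sets \cite{AlPu03}. For $s\ge1$ let
$$a_i(s)=\sum_{\sigma:\ i\in C_\sigma,\ |\sigma|\le s}\alpha_\sigma .$$

\begin{lem}\label{L:rank}
Let $\alpha,\beta$ be as in Theorem \ref{T:gen}, and let $s\ge1$ and $\tau>0$. Then $a_i(s)>16\tau\varphi_i(\beta)$ for at most $2s\,(1+r\,m(\tau))$ species.
\end{lem}

\begin{proof}
Write $\beta=T_1+\dots+T_r$. By Lemma \ref{L:width}, there is a subspace of dimension at most $r\,m(\tau)$ within squared distance $8\tau\varphi_i(\beta)$ of the point $(p_{T_1}(i),\dots,p_{T_r}(i))$, for every $i$. These points have the same pairwise distances as the points $p_\alpha(i)$. Project the subspace orthogonally onto their affine hull, and carry it by an isometry to the affine hull of the $p_\alpha(i)$. Then delete all coordinates with $|\sigma|>s$, and take the linear span. None of these steps increases the distances from the points to the subspace.

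We obtain a linear subspace $V'$ of dimension at most $1+r\,m(\tau)$. If $y_i$ is $p_\alpha(i)$ with the same coordinates deleted, then
$$\|y_i\|^2=a_i(s),\qquad\operatorname{dist}(y_i,V')^2\le8\tau\varphi_i(\beta).$$
Let $I$ be the set of species in the statement. For $i\in I$, the projection of the unit vector $\hat y_i=y_i/\|y_i\|$ onto $V'$ has squared length at least $1/2$. On the other hand, $\hat y_i$ is supported on the splits with $i\in C_\sigma$ and $|\sigma|\le s$. So for any unit vector $e$, Cauchy--Schwarz gives
$$\sum_{i\in I}\langle\hat y_i,e\rangle^2\le\sum_{i\in I}\ \sum_{\sigma:\ i\in C_\sigma,\ |\sigma|\le s}e_\sigma^2\le s.$$
Summing over an orthonormal basis of $V'$ yields $|I|/2\le s\dim V'$.
\end{proof}

It remains to combine the scales $s=1,2,4,\dots$. We use the truncation method of Stein and Weiss \cite{StWe69} for adding weak-type estimates.

\begin{proof}[Proof of Theorem \ref{T:gen}]
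We may assume $K\ge8$. Choose $J$ with $2n/K\le2^J<4n/K$, and put $u=J+1\le3\ell$. For $0\le j\le J$ define
$$X_j(i)=\frac{a_i(2^j)}{2^j\varphi_i(\beta)}.$$
As $2^J<n/2$, a split with $c(i,\sigma)\le2^J$ has $i\in C_\sigma$. If $2^{j-1}<c(i,\sigma)\le2^j$, its coefficient in (\ref{E:sv}) is at most $2^{1-j}$. Applying Lemma \ref{L:tail} to the remaining splits, we get
$$\frac{\varphi_i(\alpha)}{\varphi_i(\beta)}\le2\sum_{j=0}^JX_j(i)+\frac K2 .$$
So a species with $\varphi_i(\alpha)\ge K\varphi_i(\beta)$ has $\sum_jX_j(i)\ge K/4$. It then has $\sum_jY_j(i)\ge K/8$, where
$$Y_j(i)=\Big(\min\Big\{X_j(i),\frac K4\Big\}-\frac K{8u}\Big)_+ .$$
For $t>0$, Lemma \ref{L:rank} with $s=2^j$ and $\tau=2^jt/16$ gives
$$\#\{i:X_j(i)>t\}\le2^{j+1}+\frac{32rn}t\Big(4+\ln\Big(1+\frac{16n}t\Big)\Big).$$
Integrating from $t=K/(8u)$ to $t=K/4$,
$$\sum_iY_j(i)\le2^{j-1}K+32rn\ln(2u)\Big(4+\ln\Big(1+\frac{128un}K\Big)\Big).$$
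Sum over $j$ and divide by $K/8$. The number of species in question is at most
$$\frac{32n}K+\frac{256rn}{K}\,u\ln(2u)\Big(4+\ln\Big(1+\frac{128un}K\Big)\Big),$$
which is $O\big((rn/K)\,\ell^2\log(2\ell)\big)$.
\end{proof}

When $K$ is a fixed fraction of $n$ (at most $1/300$) and $r\ge3$, Theorems \ref{T:lower} and \ref{T:gen} agree up to a constant factor: the largest number of species distorted that much has order $\min\{r,n\}$. Theorem \ref{T:gen} also yields one extension that works for all $r$ at once.

\begin{cor}\label{C:ext}
There is an extension $\Phi$, additive on two trees, with the following property. For every $r$, every nonzero sum $\beta$ of $r$ trees, and $1\le K\le n$,
$$K^{-1}\varphi_i(\beta)<\Phi_i(d_\beta)<K\varphi_i(\beta)$$
for all but a fraction $O\big((r/K)\,\ell^2\log(2\ell)\big)$ of the species.
\end{cor}

\begin{proof}
If $d=d_\alpha$ for some weighting $\alpha$, choose such an $\alpha$ that is a sum of as few trees as possible, and put $\Phi(d)=\varphi(\alpha)$. Otherwise put $\Phi(d)=0$. By Proposition \ref{P:two}, this is an extension and is additive on two trees. For $d=d_\beta$, the chosen $\alpha$ is also a sum of $r$ trees, so Theorem \ref{T:gen} applies in both directions.
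\end{proof}

By Theorem \ref{T:lower}, for $r\ge3$ and $1\le K\le n/300$ no extension can reduce the worst-case exceptional fraction by more than a factor $O(\ell\log(2\ell))$.

\section{Larger Coalitions}\label{S:larger}

Distances are the worths of coalitions of size two. The worths of larger coalitions have also been used as phylogenetic data \cite{PaSp04,HeMo12}, and they move the threshold of three trees to $10,35,126,\dots$. Parity arguments like the one below appear in work on disentangling mixtures of trees \cite{Sull12}.

\begin{thm}
Let $k\ge1$, $n\ge2k+2$, and $r_k=\binom{2k+1}k$. Two sums of fewer than $r_k$ trees whose games agree on all coalitions of size at most $2k$ are equal. On the other hand, there are two nonzero sums $\alpha,\beta$ of $r_k$ trees whose games agree on all coalitions of size at most $2k+1$, and for which
$$\frac{\varphi_1(\alpha)}{\varphi_1(\beta)}\ge\frac{1}{2\cdot4^k}\Big\lfloor\frac{n-1}{2k+1}\Big\rfloor.$$
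\end{thm}

Thus for fixed $k$ and large $n$, the Shapley value passes at $r_k$ trees from being determined exactly to being ambiguous by a factor of order $n$.

\begin{proof}
Suppose $\alpha\ne\beta$ have games that agree on coalitions of size at most $2k$. For $Y\subseteq N$ and $\emptyset\ne F\subsetneq Y$, let $\gamma_Y(F)$ be the sum of $\alpha_\sigma-\beta_\sigma$ over the splits that divide $Y$ into $F$ and $Y\setminus F$. Choose a minimal $Y$ for which these numbers are not all zero. Put $\gamma_Y(\emptyset)=\gamma_Y(Y)=v_\beta(Y)-v_\alpha(Y)$. Then $\gamma_Y$ is invariant under complementation, and its values sum to zero.

Fix $y\in Y$. By minimality,
$$\gamma_Y(F)+\gamma_Y(F\cup\{y\})=0$$
whenever $\emptyset\ne F\subsetneq Y\setminus\{y\}$. The left sides for $F=\emptyset$ and $F=Y\setminus\{y\}$ are equal by complementation and have sum zero, so they vanish too. As $y$ was arbitrary, $\gamma_Y(F)=(-1)^{|F|}\gamma_Y(\emptyset)$ for all $F$, and $\gamma_Y(\emptyset)\ne0$. It follows that $|Y|>2k$, and taking $F=Y$ shows that $|Y|$ is even.

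So $\gamma_Y$ has the same nonzero value on all halves of $Y$. One of $\alpha,\beta$ therefore induces every division of $Y$ into halves by a split of positive weight. There are at least $\frac12\binom{2k+2}{k+1}=r_k$ such divisions. They are pairwise incompatible, so a tree induces at most one. This proves the first claim.

For the second, divide $N$ into the group $\{1\}$ and $2k+1$ further groups, each of size at least $g=\lfloor(n-1)/(2k+1)\rfloor$. Among the splits that keep the groups intact, let $\alpha$ give weight $1$ to those with an odd number of groups on each side, and let $\beta$ give weight $1$ to the others. A coalition $S$ of size at most $2k+1$ misses some group. If a split divides $S$, moving that group to the other side gives a split of the opposite parity that also divides $S$. Hence $v_\alpha(S)=v_\beta(S)$.

The subsets of a set of size $2k+1$ can be partitioned into $r_k$ chains \cite{BTK51}. Applied to the sides not containing species $1$, this writes each of $\alpha,\beta$ as a sum of $r_k$ trees. The split cutting off species $1$ gives $\varphi_1(\alpha)\ge1/2$. There are fewer than $4^k$ splits of positive weight in $\beta$, each with $c(1,\sigma)>g$, so $\varphi_1(\beta)\le4^k/g$.
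\end{proof}

\section{Conclusion}

The Shapley map has an extension that is additive on two trees. With three trees, every extension can be wrong for almost all species by a factor that grows with $n$. For $r\ge3$ and $1\le K\le n/300$, we have found the largest fraction of species whose values the distances leave uncertain by a factor $K$, up to a constant for balanced trees and up to a factor $O(\log n\log\log n)$ for all trees. These are worst-case statements, and the constants have not been optimized. Several questions remain.

\begin{itemize}
\item Does $\mu(n,r,K)$ have the same order as $\mu_{\rm bal}(n,r,K)$? For three arbitrary trees, the largest factor by which half of the species can be distorted lies between order $\log n$ and order $\log^2n\log\log n$.

\item We make no claim that the extension in Corollary \ref{C:ext} is continuous or efficiently computable. Can the same guarantee be achieved with these properties?

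\item How large is the ambiguity when the summands are random gene trees drawn from a common species tree?
\end{itemize}

\end{document}
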